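# A super-geometric rate from minimum reduced costs alone, and the power of randomization

Claude

*Autonomous unpublished manuscript*

**Abstract:** The linear fractional pricing algorithm of Bouarab, Desaulniers and Desrosiers converges super-geometrically, but each of its iterations solves a linear program. We determine what this rate costs in calls to an oracle that returns only the minimum reduced cost of a dual vector. More generally, we minimize a 1-Lipschitz convex function on $\mathbb R^d$ from exact values, assuming a minimizer in the unit ball and a linear error bound with known constant $\alpha$. Let $L=\ln(1/\varepsilon)$. A randomized algorithm comes within distance $\varepsilon$ of a minimizer after $O(dL/\ln L)+\mathrm{poly}(d,\ln(1/\alpha))$ values in expectation. When $\alpha\le 1/(2d)$ and $L$ exceeds a fixed polynomial in $d$ and $\ln(1/\alpha)$, this order is optimal even if subgradients are supplied, whereas every deterministic algorithm using values alone needs $\Omega(d^2L/\ln^3L)$ of them. At a suitable polynomial precision, randomization therefore saves a factor $d$, up to logarithms, in derivative-free convex minimization.

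**Key Words:** Linear program, pricing oracle, derivative-free convex optimization, super-geometric rate, randomization.

## 1 Introduction

This paper studies how much pricing work a super-geometric convergence rate requires. Algorithm LFP of Bouarab et al. [4] solves a linear program LP and, after $k+1$ iterations, has multiplied the minimum reduced cost by at most $(1-r^{1/k})^k$, where $r$ compares the first and last sums of the variables. For fixed $r<1$, this factor is $\exp(-(1+o(1))k\ln k)$. Accuracy $\varepsilon=e^{-L}$ thus takes about $L/\ln L$ iterations. However, one iteration can be as hard as LP itself, as noted in [4].

We count a much smaller operation: the evaluation of the minimum reduced cost at a given dual vector. This leads to minimizing a convex function of $d$ variables from its values. For 1-Lipschitz functions with a minimizer in the unit ball and an error bound with known constant $\alpha$, we obtain two main results.

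- A randomized algorithm needs $O(dL/\ln L)+\mathrm{poly}(d,\ln(1/\alpha))$ values in expectation (Proposition 5). As $\varepsilon\to0$, it reaches the rate of LFP with $2(d+1)$ numbers in place of each linear program.
- A deterministic algorithm needs $\Omega(d^2L/\ln^3(dL))$ values, provided that $\alpha\le1/(5\sqrt d)$, $L\ge\ln d$, and $d$ exceeds a constant times $\ln(dL)$ (Proposition 7).

For comparison, the classical cutting-plane bounds at high accuracy are $O(d^2L\ln(d+1))$ values [13] and $O(dL)$ subgradients [12]. Once $L$ exceeds a fixed polynomial in $d$ and $\ln(1/\alpha)$, the first result improves on both orders, although it sees no subgradient. The second shows that this is impossible without randomization in its range of parameters. We are not aware of an earlier polynomial gap between deterministic and randomized minimization of a single convex function from exact values. Our polynomial has a high degree, so these are complexity results and not practical iteration counts.

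Section 2 defines the oracle and states the algorithm. Section 3 discusses earlier work and lists the known results that we use. Section 4 establishes the basic properties of the algorithm. Section 5 derives its rate and proves the lower bounds. Conclusions follow.

## 2 The pricing step as a value oracle

Let LP be given by
$$z^\star:=\min\{c^\top x \mid Ax=b\ \ [\pi],\ x\ge0\},$$
with $m$ rows and any finite number of columns $a_j$. Assume that it has an optimal solution $x^\star$ with $\mathbf 1^\top x^\star\le s_{max}$, where $s_{max}>0$ is known. Assume also that the data are scaled so that $\|a_j\|\le1$ and some optimal dual solution has norm at most 1.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\sigma_{\min}$ is the smallest singular value. The unit ball is $\mathbb B$. Its volume in dimension $n$ is $\omega_n$, with $\omega_0=1$, and $\omega_{n-1}\le\sqrt n\,\omega_n$. The coordinate vectors are $e_l$.

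### 2.1 The oracle problem

A convex function $f$ with minimum $f^\star$ and set of minimizers $X^\star$ is *$\alpha$-sharp* if $f(x)-f^\star\ge\alpha\,\mathrm{dist}(x,X^\star)$ for all $x$. Let $\bar c_j=c_j-\pi^\top a_j$ and $\mu(\pi)=\min_j\bar c_j$. One evaluation of $\mu$ gives one value of
$$f_{LP}(\pi):=\tfrac12\max\{0,-\mu(\pi)\}-\frac{b^\top\pi}{4s_{max}}.\tag{1}$$

**Proposition 1** *The function $f_{LP}$ is convex and 1-Lipschitz, and its minimizers are the optimal dual solutions. It is $\alpha$-sharp for some $\alpha>0$. If $x^\star$ is a nondegenerate basic solution with basis $B$, one can take $\alpha=\sigma_{\min}(A_B)\min_{j\in B}x_j^\star/(4s_{max})$.*

*Proof.* Convexity is clear, and the Lipschitz bound follows from $\|b\|\le s_{max}$. With $\mu^-=\max\{0,-\mu(\pi)\}$,
$$4s_{max}f_{LP}(\pi)+z^\star=2s_{max}\mu^-+\sum_jx_j^\star\bar c_j\ \ge\ \max\Big\{s_{max}\mu^-,\ \sum_jx^\star_j|\bar c_j|\Big\}.$$
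The left side therefore vanishes exactly when $\pi$ is dual feasible and $b^\top\pi=z^\star$. Sharpness follows from Hoffman's error bound [8]. In the nondegenerate case, use $\bar c_B=A_B^\top(\pi^\star-\pi)$. □

For $0<\alpha\le1$, let $\mathcal F(d,\alpha)$ be the class of convex, 1-Lipschitz, $\alpha$-sharp functions on $\mathbb R^d$ with a minimizer in $\mathbb B$. The minimizer need not be unique and $f^\star$ is unknown.

An algorithm receives $d$, $\alpha$ and $\varepsilon=e^{-L}$. With probability one, it must return a point within distance $\varepsilon$ of $X^\star$. Its cost is the worst-case expected number of oracle calls. Oracle values and arithmetic are exact.

### 2.2 Interpretation

The rate in [4] comes from the relation $\mu^{k+1}\ge\mu^k(1-s^k/s^{k+1})$, where $s^k$ is the sum of the variables. An iteration is either very effective or it moves the bounded monotone quantity $s^k$.

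We apply this alternative around a minimizer $x^\star$ of $f$. The slope $(f(x^\star+t\xi)-f^\star)/t$ is bounded and monotone in $t$, and so is its average over $\xi$. Over a range of scales where the average hardly moves, $f$ is nearly a cone with apex $x^\star$.

A cone is nearly affine around a *random* ray. The gradients along $d+1$ such rays can thus be estimated once and reused at many scales. Each further correction of the apex costs only $d+1$ values.

### 2.3 The algorithm

Let $C_0$ be a sufficiently large absolute constant and $P:=\lceil C_0(d+\ln(1/\alpha)+\ln L)\rceil$. Assume $L\ge\max\{3,P^{46}\}$ and set
$$Q:=\sqrt{L/P^{44}},\qquad h:=\frac1{QP^{17}},\qquad p:=P^5,\qquad K:=P^7,\qquad R:=Q^{K-P^2}.$$

The algorithm runs in *stages* of decreasing dimension $n$. A stage works with a convex 2-Lipschitz function $F$ on an affine subspace, identified isometrically with $\mathbb R^n$. Its parameters are
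$$\alpha_n:=4^{n-d}\alpha,\qquad\gamma:=\alpha_n/2,\qquad\beta:=\gamma^2/80.$$
We use freely that $n$ and $\ln L$ are at most $P/C_0$, that $\ln(1/\beta)\le P/10$, and that $Q\ge P$.

The algorithm maintains a cube $[y,r]:=\{x\mid\|x-y\|_\infty\le r\}$ containing a minimizer of $F$. The cube is *certified* if $F\ge F(y)+\beta r$ on its boundary. By convexity, a certified cube contains all minimizers, and
$$F(x)-F^\star\ge\beta(\|x-y\|_\infty-r)\qquad\text{for all }x.\tag{2}$$

Two subroutines use the deterministic method (K1) of Section 3.3.

**Check$(x,r')$** minimizes $F$ to accuracy $\beta r'$ on each facet of $[x,r']$. If all values found are at least $F(x)+2\beta r'$, the cube is certified. Otherwise it returns a boundary point $x'$ with $F(x')<F(x)+2\beta r'$.

**Shrink$(x,r')$** proceeds as follows.

- (a) If Check$(x,r')$ certifies, make $[x,r']$ the current cube and exit.
- (b) Otherwise, find in the current cube a point $\tilde x$ with $F(\tilde x)\le F^\star+\beta r'$. If $F(x)\le F(\tilde x)+\beta r'$, go to (c). If not, set $x:=\tilde x$ and repeat (a), going to (c) if it fails again.
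- (c) Now $F(x),F(x')\le F^\star+4\beta r'$ and $\|x-x'\|\ge r'$. Let $y:=(x+x')/2$, and let $H$ be the hyperplane through $y$ orthogonal to $x-x'$. End the stage. The next stage uses the restriction of $F+\gamma\|\cdot-y\|$ to $H$ and the cube $[y,r']$ of $H$.

A call to Shrink is *slow* if it reaches (b).

#### 2.3.1 Algorithm RVP (randomized value pricing)

1. Set $n:=d$, $F:=f$ and $[y,r]:=[0,1]$.
2. Every stage starts here. If $n=0$, return $y$. Otherwise set $M:=I$ and call Shrink$(y,r)$.
3. If $r\le\varepsilon/\sqrt d$, return $y$. Otherwise set $t:=Pr/h^2$, draw $\xi_0,\dots,\xi_p$ independently and uniformly in $\mathbb B$, and compute
$$\hat G:=\frac1p\sum_{j=1}^p\frac{F(y+tM\xi_j)-F(y)}t,\qquad (q_j)_l:=\frac{F(y+tM(\xi_j+he_l))-F(y+tM(\xi_j-he_l))}{2ht}.$$
Renumber the indices $1,\dots,p$ so that every $q_j-q_0$ is a linear combination of $q_1-q_0,\dots,q_n-q_0$ with coefficients in $[-2,2]$. Let $D$ have these $n$ vectors as rows.
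4. If $\|Dv\|\le\hat G/P^2$ for some unit vector $v$, *stretch*: set $M:=M(I+vv^\top/n)$ and $x:=y$, and go to Step 6.
5. Set $x_0:=y$ and $t_k:=tQ^{-k}$. For $k=0,\dots,K-1$, evaluate $\phi_{ik}:=F(x_k+t_kM\xi_i)/t_k$ for $i=0,\dots,n$, solve
$$(q_i-q_0)^\top\hat o_k=(\phi_{ik}-\phi_{0k})-(\phi_{i0}-\phi_{00}),\qquad i=1,\dots,n,\tag{3}$$
and set $x_{k+1}:=x_k-t_kM\hat o_k$. Finally set $x:=x_K$.
6. Call Shrink$(x,r/R)$. If the stage has not ended, return to Step 3.

One pass through Steps 3–6 is a *block*. The renumbering in Step 3 selects a barycentric spanner [2]. It always exists: take a basis of maximum volume for the span of the vectors $q_j-q_0$, and add arbitrary indices if it has fewer than $n$ elements.

## 3 Related works

### 3.1 Super-geometric and superlinear rates

For scalar root finding with concave functions whose slopes are bounded away from zero and infinity, Wang et al. [16] show that the deterministic minimax error after $k$ first-order calls is $\exp(-k\ln k+O(k))$. Their lower bound divides the available change of slope into equal shares, as does our auxiliary Proposition 6.

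In several variables, Charisopoulos and Davis [6] obtain local superlinear convergence for sharp semismooth functions. They solve linear systems of cuts and keep a slower method as a fallback, a design shared by Algorithm RVP. Their method uses subgradients and $f^\star$, and its rate depends on a semismoothness modulus of the function. Dimension-free bounds for subgradient methods under error bounds are studied in [15].

### 3.2 Minimization from function values

Nemirovski and Yudin [12] gave a method that uses $\mathrm{poly}(d)\,L$ values, and Protasov [13] reduced the polynomial to $O(d^2\ln(d+1))$. Lee et al. [11] estimate a subgradient by finite differences at a random point, which is the idea behind Step 3. They pay $\Theta(d)$ values for each cut. Restarting a two-point method [14] gives a bound of order $dL/\alpha^2$, which is linear in $d$ only for constant $\alpha$.

Kerger [9] proved a nearly quadratic deterministic lower bound for general Lipschitz convex functions at accuracy of order $d^{-1/2}$. We borrow from that work the idea of keeping convex sets of hidden gradients and charging each exact value to one dimension of one set. The difficulty here is to repeat such a bound at every scale while $\alpha$ stays fixed.

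Randomization does not essentially help for the standard classes of first-order nonsmooth convex minimization [5, 12]. It is known to help for finite sums [17] and for nonsmooth nonconvex problems [10].

### 3.3 Results used in the proofs

Below, $C$ denotes an absolute constant.

- **(K1)** [13] For a continuous convex function on an $n$-dimensional cube and $0<\nu<1$, a deterministic method finds a point of value at most $\min+\nu(\max-\min)$ with at most $Cn^2\ln(n+1)\ln(2/\nu)$ evaluations.
- **(K2)** [3] For any distribution on $\mathbb R^n$, a sample of at least $C\nu^{-1}(n\ln(2/\nu)+\ln(2/\delta))$ independent points meets every open half-space of probability at least $\nu$, except with probability $\delta$.
- **(K3)** [1] Let $\xi$ be a standard Gaussian vector in $\mathbb R^d$, and let $S\subseteq\mathbb B$ be compact, convex and of dimension $n\ge1$. Urysohn's inequality gives $\mathbb E\max_{g\in S}g^\top\xi\ge(\mathrm{vol}_n S/\omega_n)^{1/n}\sqrt{n/2}$. A 1-Lipschitz function of $\xi$ falls more than $s$ below its mean with probability at most $e^{-s^2/2}$.
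- **(K4)** [7] For $m_0\le d$, all singular values of a $d\times m_0$ standard Gaussian matrix lie within $\sqrt{m_0}+s$ of $\sqrt d$, except with probability $2e^{-s^2/2}$.

## 4 Basic properties

We first show that the output is correct whatever the random draws are.

**Proposition 2** *Let $f$ be convex and 1-Lipschitz, with a minimizer in $\mathbb B$. Algorithm RVP stops after at most $N_b:=(L+\ln d)/\ln R+1$ blocks. Its output is within distance $\varepsilon$ of a point $\bar x$ at which $f$ has a subgradient of norm less than $\alpha$. If $f$ is $\alpha$-sharp, then $\bar x\in X^\star$.*

*Proof.* Each block divides $r$ by $R$, and no step increases $r$. This bounds the number of blocks. The Lipschitz constants stay below $1+\sum_n\alpha_n/2\le2$. The function created in (c) has its minimizers within distance $4\beta r'/\gamma\le r'$ of $y$, so the new cube contains them.

We show by induction on $n$ that the output is within $\varepsilon$ of a point $\bar x$ at which the function of stage $n$ has a subgradient of norm less than $\alpha_n$. In the last stage, take a minimizer.

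Now consider a stage that ends in (c). By induction, the next function has at $\bar x\in H$ a subgradient of norm less than $\alpha_{n-1}=\gamma/2$. Hence
$$F(\bar x)+\gamma\|\bar x-y\|\le F(y)+\tfrac\gamma2\|\bar x-y\|,$$
which gives $\|\bar x-y\|\le8\beta r'/\gamma$. By the subdifferential sum and chain rules, some $g\in\partial F(\bar x)$ has a component along $H$ of norm less than $3\gamma/2$. For $u\in\{x,x'\}$,
$$g^\top(u-y)\le F(u)-F(\bar x)+2\|\bar x-y\|\le20\beta r'/\gamma.$$
The vectors $x-y$ and $x'-y$ are opposite, normal to $H$, and of length at least $r'/2$. The normal component of $g$ is thus at most $40\beta/\gamma=\gamma/2$ in absolute value, and $\|g\|<2\gamma=\alpha_n$.

Finally, if $f$ is $\alpha$-sharp, then $\alpha\,\mathrm{dist}(\bar x,X^\star)\le f(\bar x)-f^\star\le\|g\|\,\mathrm{dist}(\bar x,X^\star)$ forces $\bar x\in X^\star$. □

For the rest of this section, fix a stage and a minimizer $x^\star$ of $F$. With $\xi$ uniform in $\mathbb B$, define
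$$F_\tau(u):=\frac{F(x^\star+\tau Mu)-F^\star}{\tau},\qquad G(M,\tau):=\mathbb E\,F_\tau(\xi).$$
The function $F_\tau$ is convex, nonnegative and nondecreasing in $\tau$. It satisfies $F_\tau(\lambda u)=\lambda F_{\lambda\tau}(u)$.

At the start of a block, let $t_K=tQ^{-K}$ and
$$G^+:=G(M,Pt),\qquad G:=G(M,t),\qquad G^-:=G(M,t_K),\qquad\eta:=\ln(G^+/G^-)\in[0,\infty].$$
The block is *regular* if $G^+\le30G$. These quantities are determined before the block draws its sample.

Stretches keep $\|M^{-1}\|\le1$. The offset $o_0:=M^{-1}(y-x^\star)/t$ therefore satisfies $\|o_0\|\le h^2$. Moreover, $\mathbb E\|M\xi\|_\infty\ge\|M\|/((n+2)\sqrt n)$, so (2) gives
$$G\ge\beta\Big(\frac{\|M\|}{(n+2)\sqrt n}-\frac{2r}t\Big)\ge\frac{\beta\|M\|}{P^2}.\tag{4}$$

Let $q(u)$ be the vector of central differences of $F_t$ at $u$ with step $h$. Then $q_j=q(u_j)$, where $u_j:=o_0+\xi_j$. Define
$$\Delta(u):=\sum_{l=1}^n\big[F_t(u+he_l)+F_t(u-he_l)-2F_{t_K}(u)\big].$$
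Each term of this sum is nonnegative. The next lemma shows that one affine model is valid at all the scales of a block.

**Lemma 1** *Let $u=o_0+\xi$.*

*a) For $t_K\le\tau\le t$ and $\|o\|_1\le h$, we have $|F_\tau(u+o)-F_{t_K}(u)-q(u)^\top o|\le\Delta(u)/2$.*

*b) In a regular block, $F_t$ is $PG$-Lipschitz on $2\mathbb B$, and $\mathbb E\|\nabla F_t(u)-q(u)\|\le G/P$.*

*c) If $\eta\le1$, the block is regular and $\mathbb E\,\Delta(u)\le(P^3h^2+P\eta)G/2$.*

*Proof.* a) Let $\psi(o)$ be the expression inside the absolute value. It is convex, and $\psi(\pm he_l)$ is at most half of the $l$th term of $\Delta(u)$. Hence $\psi(o)\le\Delta(u)/2$ whenever $\|o\|_1\le h$. Since $\psi(0)\ge0$, we also have $\psi(o)\ge-\psi(-o)\ge-\Delta(u)/2$.

b) If $\|w\|\le1/(n+1)$, the ball of radius $n/(n+1)$ around $w$ lies in $\mathbb B$ and has at least $1/e$ of its volume. Jensen's inequality gives $F_\tau(w)\le eG(M,\tau)$. Taking $\tau=3(n+1)t$ and rescaling, we get $0\le F_t\le3e(n+1)G^+\le PG$ on $3\mathbb B$. This implies the Lipschitz bound on $2\mathbb B$.

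Put $\chi(u):=F_t(u+he_l)-F_t(u)$, so that $|\chi|\le PGh$ at the points concerned. The laws of $u$ and $u-he_l$ have total variation distance at most $1-(1-h)^n\le nh$. Therefore
$$\mathbb E\big[F_t(u+he_l)+F_t(u-he_l)-2F_t(u)\big]=\mathbb E\chi(u)-\mathbb E\chi(u-he_l)\le2nPh^2G.\tag{5}$$
The gradient exists almost everywhere, and each partial derivative lies between the backward and forward difference quotients. Thus $\mathbb E\|\nabla F_t(u)-q(u)\|\le n^2PhG\le G/P$.

c) Here $G^+\le eG^-\le eG$ and $G^+-G^-\le2\eta G$. Let $\kappa=1+h^2$. The function $F_t-F_{t_K}$ is nonnegative and $u\in\kappa\mathbb B$, so
$$\mathbb E(F_t-F_{t_K})(u)\le\kappa^{n+1}\big[G(M,\kappa t)-G(M,\kappa t_K)\big]\le4\eta G.$$
With (5), this gives $\mathbb E\Delta(u)\le(2n^2Ph^2+8n\eta)G$. □

Call a regular block *faulty* if $\hat G\notin[G/2,2G]$, or if $q_1,\dots,q_p$ miss an open half-space that contains $q(u)$ with probability at least $P^{-3}$. In a regular block, the terms of $\hat G$ lie in $[-PG,PG]$ and their mean is within $2Ph^2G$ of $G$. By Hoeffding's inequality and (K2), a block is faulty with conditional probability at most $2e^{-P}$.

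The role played by $s^k$ in [4] is taken here by
$$\Phi:=\ln G^+-\tfrac1n\ln\det M,$$
evaluated at the start of each block. It is modeled on the functional that defines the minimal mean width position of a convex body [1].

**Proposition 3** *Consider the blocks of a stage, up to and including its first faulty block if there is one. At most $4n^2P+1$ of them stretch. Each starts with $\|M\|\le e^{P^2/2}$. The sum of $\min\{1,\eta\}$ over these blocks is at most $P^3$.*

*Proof.* Initially $\Phi\le\ln2$. By (4), $\Phi\ge\ln(\beta/P^2)\ge-P/2$ always holds. A block that does not stretch does not increase $\Phi$. We show that a nonfaulty stretch decreases it by at least $1/(4n^2)$.

Let $E=I+vv^\top/n$ and $\lambda=(1+1/n)^{-2}\ge1/4$. The next value of $G^+$ is $G(ME,Pt/R)$, which is at most $G(ME,\lambda t)=\mathbb EF_t(\lambda E\xi)/\lambda$. The term $\frac1n\ln\det M$ grows by at least $1/(2n^2)$. It is thus enough to prove
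$$G(ME,\lambda t)\le\big(1+\tfrac1{4n^2}\big)G^+.\tag{6}$$
The ellipsoid $\lambda E\mathbb B$ lies in both $\mathbb B$ and $o_0+\mathbb B$, and has at least $e^{-2}$ of their volume. If the block is not regular, then $G(ME,\lambda t)\le4e^2G<30G<G^+$, as required.

Suppose that the block is regular. By Steps 3 and 4, every $j$ satisfies $|v^\top(q_j-q_0)|\le2\sqrt n\,\hat G/P^2\le G/P$. Since the block is not faulty, $|v^\top(q(u)-q_0)|$ exceeds $G/P$ with probability at most $2P^{-3}$. It never exceeds $2\sqrt nPG\le P^2G/2$. With Lemma 1b), we get
$$\mathbb E\,|v^\top(\nabla F_t(u)-q_0)|\le3G/P.$$
Convexity gives $F_t(\lambda E\xi)\le F_t(\lambda\xi)+\frac\lambda n(v^\top\xi)\,v^\top\nabla F_t(\lambda E\xi)$. Since $\mathbb E\,v^\top\xi=0$, subtracting $q_0$ from the gradient does not change the expectation of the right side. Hence $G(ME,\lambda t)\le G+3e^2G/(nP)$, which proves (6).

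The range of $\Phi$ has length at most $P$. At most $4n^2P$ stretches therefore precede any of the blocks considered, and $\|M\|\le(1+1/n)^{4n^2P}\le e^{P^2/2}$.

Finally, split these blocks into at most $4n^2P+1$ runs with the same starting matrix. If blocks $i$ and $i+2$ belong to one run, then $Pt/R^2\le t_K$ gives $\eta_i\le\Phi_i-\Phi_{i+2}$. These terms sum to at most $2P$. The last two blocks of each run contribute at most 2. The total is at most $2P+2(4n^2P+1)\le P^3$. □

A block with a small value of $\eta$ is very likely to succeed.

**Proposition 4** *Suppose that a block starts with $\|M\|\le e^{P^2/2}$. Given the past, the probability that it is not faulty, executes Step 5, and obtains $F(x_K)>F^\star+\beta r/R$ is at most*
$$P^{-5}+P^{27}Q^2\min\{1,\eta\}.$$

*Proof.* We may assume $\eta\le1$. Apply Lemma 1c) and Markov's inequality to all $p+1$ sample points. Except with probability $P^{-5}+P^{-7}\eta/h^2=P^{-5}+P^{27}Q^2\eta$, every $j$ satisfies $\Delta(u_j)\le P^{13}h^2G$. Assume this, and assume that the block is not faulty and executes Step 5. Then $\|D^{-1}\|\le2P^2/G$.

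Let $o_k:=M^{-1}(x_k-x^\star)/t_k$. We show by induction that $\|o_k\|\le h/P$. This holds for $k=0$. If it holds for $k$, then $\|o_k-o_0\|_1\le h$, and
$$\phi_{ik}=F^\star/t_k+F_{t_k}(u_i+o_k-o_0).$$
The terms in $F^\star$ cancel in (3). By Lemma 1a), applied four times, the right side of (3) is within $2P^{13}h^2G$ of $(q_i-q_0)^\top(o_k-o_0)$. Therefore $\|\hat o_k-(o_k-o_0)\|\le4\sqrt nP^{15}h^2$, and
$$\|o_{k+1}\|=Q\|o_k-\hat o_k\|\le QP^{16}h^2=h/P.$$
At the end, $F(x_K)-F^\star\le2\|M\|t_Kh/P=2\|M\|P^{17}Q^{1-K}r\le\beta r/R$. □

## 5 Convergence and lower bounds

### 5.1 The super-geometric rate

**Proposition 5** *Let $f$ be convex and 1-Lipschitz, with a minimizer in $\mathbb B$. If $L\ge\max\{3,P^{46}\}$, the expected number of values used by Algorithm RVP is at most*
$$\frac{2(d+1)L}{\ln(L/P^{45})}.\tag{7}$$
*Consequently, for every $L\ge3$, the class $\mathcal F(d,\alpha)$ can be solved with $4(d+1)L/\ln L+\mathrm{poly}(d,\ln(1/\alpha))$ values in expectation.*

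*Proof.* By (K1), Check uses at most $P^5$ values. A block whose call to Shrink is not slow thus uses at most $(d+1)K+P^6$ values. Since $\ln R\le K\ln L$, any call to Shrink uses at most $P^{11}$ values.

We charge $P^{11}$ to each slow call and to each call made in Step 2. If Step 5 obtains $F(x_K)\le F^\star+\beta r/R$, then Shrink either exits at (a) or ends the stage. Before the first faulty block, every charged call is therefore of one of two kinds:

- it starts a stage, ends a stage, or follows a stretch;
- it follows the event of Proposition 4.

By Proposition 3, each stage has at most $P^3$ calls of the first kind. By Propositions 3 and 4, the expected total number of the second kind is at most $N_bP^{-5}+dP^{30}Q^2$.

A faulty block occurs with probability at most $2Le^{-P}$, because $N_b\le L$. There are at most $L+d$ calls in all, so this case adds at most 1 to the expectation. The expected number of charged calls is thus at most $N_bP^{-5}+P^{31}Q^2$.

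We have $N_bK\le(1+1/P)L/\ln Q$ and $P^{42}Q^2=L/P^2$. The expected number of values is at most
$$N_b\big((d+1)K+2P^6\big)+\frac L{P^2}\ \le\ \Big(1+\frac4P\Big)\frac{(d+1)L}{\ln Q}\ \le\ \frac{(d+1)L}{\ln Q-1/2},$$
where we used $\ln Q\le P/8$. This implies (7).

For $L\ge P^{90}$, the bound (7) is at most $4(d+1)L/\ln L$. That condition holds whenever
$$L\ge\big(C_1(d+\ln(1/\alpha))\big)^{100},\tag{8}$$
with $C_1$ a large absolute constant. For smaller $L$, run the algorithm with the right side of (8) in place of $L$. Correctness follows from Proposition 2. □

### 5.2 Algorithms that receive subgradients

The next bound shows that, for $\alpha\le1/(2d)$, subgradients save at most a factor $2+o(1)$ as $\varepsilon\to0$.

**Proposition 6** *Let $\alpha\le1/(2d)$ and $L\ge3$. Suppose that each call also returns a subgradient chosen by the oracle. Every algorithm for $\mathcal F(d,\alpha)$, randomized or not, has cost at least*
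$$(d+1)\Big(1-\frac1{\ln L}\Big)\Big(\frac{L}{\ln(40(d+1)^3L\ln L)}-2\Big).$$

*Proof.* Let $U=\lceil(d+1)^2\ln L\rceil$ and $J=\lfloor L/\ln(20dUL)\rfloor-1$. We may assume $J\ge1$. Set $r_j=(20dUJ)^{-j}$ and $\sigma_j=1-j/(2J)$. Then $\varepsilon\le r_{J+1}$.

Let $w_0,\dots,w_d$ be the unit vertices of a centered regular simplex. The function $\varphi(x):=\max_iw_i^\top x$ is subadditive and lies between $\|x\|/d$ and $\|x\|$.

For $1\le j\le J$ and $0\le i\le d$, draw $\theta_{ji}$ independently and uniformly from $\{\frac12+\frac l{2U}\mid l=1,\dots,U\}$. Let $\bar\theta_j$ be their average over $i$. Starting from $x_0=0$ and $z_0=0$, define
$$w_i^\top(x_j-x_{j-1})=r_j(\bar\theta_j-\theta_{ji})\ \ \text{for all }i,\qquad z_j=z_{j-1}+\sigma_jr_j\bar\theta_j.$$
Put $C_j:=z_j+\sigma_j\varphi(\cdot-x_j)$ and $f:=\max_{0\le j\le J}C_j$. For $j\ge1$, the $i$th affine piece of $C_j$ is
$$z_{j-1}+\sigma_j\big(w_i^\top(x-x_{j-1})+r_j\theta_{ji}\big).\tag{9}$$
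The oracle returns the first maximizing piece in a fixed order.

Since $\varphi(x_l-x_{l-1})\le r_l\bar\theta_l/2\le z_l-z_{l-1}$, we have $C_j(x_J)\le z_J$ for all $j$. Together with $f\ge C_J$, this shows that $f$ is $1/(2d)$-sharp with unique minimizer $x_J$. Also $\|x_J\|\le1/2$ and $|z_J|\le1/2$.

For $1\le j\le J+1$, let $\mathcal R_j:=\{x\mid\varphi(x-x_{j-1})\le2Jr_j\}$. These sets are nested. For $j\le J$ and $x\notin\mathcal R_j$, formula (9) gives $C_j(x)<C_{j-1}(x)$. Answers outside $\mathcal R_j$ thus depend only on the levels below $j$.

Treat the output as one more query. It lies in $\mathcal R_{J+1}$. Let $n_j$ be the index of the first query in $\mathcal R_j$. We claim that
$$\Pr[n_{j+1}\le n_j+d]\le(d+1)^2/U.\tag{10}$$

Fix the random choices of the algorithm and the levels below $j$. This determines $n_j$. If $n_{j+1}\le n_j+d$, some piece $i$ of $C_j$ is not returned before query $n_{j+1}$. Up to that query, the run agrees with the run on the maximum of the pieces of levels $0,\dots,j$ with this piece deleted. By (9), the latter run does not depend on $\theta_{ji}$.

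Changing $\theta_{ji}$ alone moves $x_j$ by at least $r_j/(4U)$, while $\mathcal R_{j+1}$ lies within $r_j/(10U)$ of $x_j$. Once the other variables of level $j$ are fixed, each of the queries $n_j,\dots,n_j+d$ of that run therefore lies in $\mathcal R_{j+1}$ for at most one value of $\theta_{ji}$. A union bound over $i$ and these queries proves (10).

The expected number of calls is thus at least $(d+1)J(1-1/\ln L)$. □

### 5.3 Deterministic algorithms

We now build an adversary that forces nearly $d^2$ queries at every scale. It keeps a convex set $\mathcal K$ of gradients that remain available for later scales. Each round removes very little of $\mathcal K$, and this preserves sharpness. For $L\ge1$ and $d\ge2$, set
$$T:=\lceil d^2L\rceil,\qquad m_0:=\Big\lfloor\frac d{4\cdot10^5\ln T}\Big\rfloor,\qquad k:=\Big\lfloor\frac{m_0d}{6\ln T}\Big\rfloor,\qquad\tau:=2\sqrt{\frac{\ln T}d}.$$
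We assume $m_0\ge1$. Then $72\tau\le1/(4\sqrt{m_0})\le1/4$ and $e^{-d\tau^2/2}=T^{-2}$.

**Lemma 2** *Let $\mathcal K\subseteq\mathbb B$ be compact and convex, with $\mathrm{vol}\,\mathcal K\ge\frac34\omega_d$. To any $k$ adaptively chosen points $x_1,\dots,x_k$, one can reply with numbers $\zeta_1,\dots,\zeta_k$ so that, afterwards, there exist a vector $w$ with $\|w\|\le3$, a finite set $\Gamma\subseteq\mathcal K$ and a compact convex set $\mathcal K'\subseteq\mathcal K$ such that:*

*a) $\max_{g\in\Gamma}g^\top x_j=\zeta_j$ for all $j$, and $g^\top w\ge5\tau$ for all $g\in\Gamma$;*

*b) every $g\in\mathcal K'$ satisfies $g^\top x_j\le\zeta_j$ for all $j$, and $g^\top w\le3\tau$;*

*c) $\mathrm{vol}\,\mathcal K'\ge\mathrm{vol}\,\mathcal K-\omega_d/(4L)$.*

*Proof.* *The initial tuples.* Call $(g_1,\dots,g_T)\in\mathcal K^T$ *good* if every matrix formed by $m_0$ of its vectors has $\sigma_{\min}\ge1/4$.

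A uniform point of $\mathbb B$ is a normalized Gaussian vector times an independent radius. That radius is below $3/4$ with probability $(3/4)^d$. By (K4) with $s=\sqrt d/4$, a matrix of $m_0$ independent uniform points of $\mathbb B$ has $\sigma_{\min}\ge\frac{\sqrt d/2}{3\sqrt d/2}\cdot\frac34=\frac14$, except with probability $(m_0+2)e^{-d/32}$.

The uniform density on $\mathcal K$ is at most $4/3$ times that on $\mathbb B$. The fraction of $\mathcal K^T$ that is not good is therefore at most $(4T/3)^{m_0}(m_0+2)e^{-d/32}\le1/2$.

*The replies.* Maintain affine subspaces $H_1,\dots,H_T$, initially $\mathbb R^d$, and a compact set $\Sigma\subseteq\prod_iH_i$, initially the set of good tuples. Volumes are taken in the current product of subspaces, and a point has zero-dimensional volume 1.

Given $x_j$, *select* an index $i$ such that $g_i$ maximizes $g^\top x_j$ within the tuple on at least $1/T$ of $\Sigma$. Keep only that part of $\Sigma$.

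- If $g^\top x_j$ is constant on $H_i$, reply with this constant.
- Otherwise, slice $H_i$ by the hyperplanes $g^\top x_j=\zeta$. The slices that meet $\mathbb B$ fill a width of at most 2. By Fubini's theorem, some slice of $\Sigma$ has a volume, in its own dimension, of at least half that of $\Sigma$. Reply with its value $\zeta_j$, and replace $H_i$ and $\Sigma$ by their slices.

After $k$ replies, put $S_i:=\{g\in\mathcal K\cap H_i\mid g^\top x_j\le\zeta_j\text{ for all }j\}$ and $d_i:=\dim H_i$. Then $\sum_i(d-d_i)\le k$. Since $\Sigma\subseteq\prod_iS_i$,
$$\prod_i\mathrm{vol}_{d_i}S_i\ge\tfrac12(2T)^{-k}(\mathrm{vol}\,\mathcal K)^T.\tag{11}$$

For a selected index, let $\delta_i:=\ln(\omega_{d_i}/\mathrm{vol}_{d_i}S_i)\ge0$. At least $T-k$ indices were never selected, and they all have the same set $S_i=:S$. Let $\delta:=\ln(\mathrm{vol}\,\mathcal K/\mathrm{vol}\,S)\ge0$. Using $\omega_{d_i}\le\frac43d^{(d-d_i)/2}\,\mathrm{vol}\,\mathcal K$ in (11), we obtain
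$$\sum_{i\text{ selected}}\delta_i+(T-k)\delta\le\ln2+k\ln(2T)+\tfrac k2\ln d+k\ln\tfrac43\le2k\ln T.\tag{12}$$

*A common direction.* Call a selected index *heavy* if $\delta_i>d/2$ or $d_i<d/2$, and *light* otherwise. There are at most $4k\ln T/d+2k/d\le m_0$ heavy indices.

Take any tuple $(g_i)$ of $\Sigma$. Since it is good, some $w_0\in\mathbb B$ satisfies $g_i^\top w_0=1/(4\sqrt{m_0})\ge72\tau$ for all heavy $i$.

Let $\xi$ be a standard Gaussian vector. For a light index, (K3) gives $\mathbb E\max_{g\in S_i}g^\top\xi\ge\sqrt d/(2e)\ge\sqrt d/6$. With probability at least $3/4-kT^{-2}>0$, we have $\|\xi\|\le2\sqrt d$ and
$$\max_{g\in S_i}g^\top\xi\ge(\tfrac16-\tau)\sqrt d\ \ (i\text{ light}),\qquad g_i^\top\xi\ge-\tau\sqrt d\ \ (i\text{ heavy}).$$
Fix such a $\xi$ and set $w:=\xi/\sqrt d+w_0/12$, so that $\|w\|\le3$.

A heavy index has $g_i^\top w\ge5\tau$. A light index has a point $g\in S_i$ with $g^\top w\ge1/12-\tau\ge5\tau$. Let $\Gamma$ contain one such point of $S_i$ for each selected index. Every point of $\Gamma$ satisfies $g^\top x_j\le\zeta_j$, with equality for the index selected at query $j$. This proves a).

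Set $\mathcal K':=\{g\in S\mid g^\top w\le3\tau\}$, which gives b). The cap $\{g\in\mathbb B\mid g^\top w>3\tau\}$ has volume at most $(1-\tau^2)^{d/2}\omega_d\le T^{-2}\omega_d$. By (12), $\delta\le4k\ln T/T\le1/(8L)$. The total loss is at most $(\delta+T^{-2})\omega_d\le\omega_d/(4L)$. □

**Proposition 7** *Let $d\ge2$, $L\ge\max\{1,\ln d\}$, $d\ge4\cdot10^5\ln\lceil d^2L\rceil$ and $\alpha\le1/(5\sqrt d)$. Every deterministic algorithm that solves $\mathcal F(d,\alpha)$ from values alone has cost greater than*
$$k\Big\lfloor\frac L{\ln d}\Big\rfloor=\Omega\Big(\frac{d^2L}{\ln d\,\ln^2(dL)}\Big).$$

*Proof.* We play $J:=\lfloor L/\ln d\rfloor$ rounds of $k$ queries, adding dummy queries if the algorithm stops early. Between rounds, we hold a finite list of 1-Lipschitz affine *pieces*, a compact convex set $\mathcal K\subseteq\mathbb B$, and a set of possible apexes
$$Z=\{(a,z)\mid\|a-a_0\|\le r,\ |z-z_0|\le r\}.$$
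They satisfy three conditions.

1. At each past query, the answer equals the maximum of the pieces.
2. Every piece $\ell$ satisfies $\ell(a)\le z$ for all $(a,z)\in Z$.
3. At each past query $x$, the answer is at least $z+g^\top(x-a)$ for all $g\in\mathcal K$ and $(a,z)\in Z$.

Initially the list is empty, $\mathcal K=\mathbb B$, $(a_0,z_0)=(0,0)$ and $r=1/2$. Since $J\le L$, Lemma 2c) keeps $\mathrm{vol}\,\mathcal K\ge\frac34\omega_d$ throughout.

To describe a round, translate so that $(a_0,z_0)=(0,0)$. Answer the query $x_j$ with the maximum of the reply $\zeta_j$ of Lemma 2 and the values of the old pieces at $x_j$. After $k$ queries, add the pieces $g^\top x$ for $g\in\Gamma$ and replace $\mathcal K$ by $\mathcal K'$. Replace $Z$ by the set $Z'\subseteq Z$ with center and radius
$$a_0'=-rw/6,\qquad z_0'=-4\tau r/6,\qquad r'=\tau r/12.$$

By condition 3 at $(0,0)$, the new pieces do not exceed the answers of earlier rounds. With Lemma 2a), condition 1 is preserved.

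For $g\in\Gamma$ and $(a,z)\in Z'$, we have $g^\top a\le-5\tau r/6+r'=z_0'-r'\le z$. Condition 2 is preserved.

For $g\in\mathcal K'$ and $(a,z)\in Z'$,
$$z+g^\top(x_j-a)\le g^\top x_j+z_0'+3\tau r/6+2r'=g^\top x_j\le\zeta_j.$$
Condition 3 thus holds at the new queries. It still holds at the old ones because $\mathcal K$ and $Z$ have shrunk.

After the last round, $\mathcal K$ contains $\frac1{4\sqrt d}\mathbb B$. Otherwise it would lie in a half-space whose intersection with $\mathbb B$ has volume less than $\omega_d/2+\omega_{d-1}/(4\sqrt d)\le\frac34\omega_d$. Choose a finite set $V\subseteq\mathcal K$ whose convex hull contains $\frac1{5\sqrt d}\mathbb B$.

For $\|a-a_0\|\le r$, let $f_a$ be the maximum of all the pieces and of the functions $z_0+g^\top(x-a)$, $g\in V$. By conditions 1 and 3, $f_a$ reproduces every answer. By condition 2, $f_a(a)=z_0$, while $f_a(x)\ge z_0+\|x-a\|/(5\sqrt d)$. Hence $f_a\in\mathcal F(d,\alpha)$, and $a$ is its only minimizer.

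The final radius is $r=\frac12(\tau/12)^J>d^{-J}\ge\varepsilon$. No output is within $\varepsilon$ of all the possible points $a$. □

The set $\Gamma$ is chosen after the queries of its round are known. This is why the argument does not extend to randomized algorithms.

### 5.4 The gap between the two kinds of algorithms

**Corollary 1** *Let $d\ge2$ and $\alpha\le1/(2d)$, and let $L$ satisfy (8).*

*a) The optimal costs on $\mathcal F(d,\alpha)$ satisfy the bounds of Table 1, with absolute constants.*

*b) If $d\ge3$ and $\alpha\le1/(16d)$, the same bounds hold for finding a point within $\varepsilon$ of an optimal dual solution, over the programs of Section 2 with $m=d$ rows and an $\alpha$-sharp $f_{LP}$. A value is then a minimum reduced cost, and a subgradient is a column that attains it.*

Table 1: Number of oracle calls under the assumptions of Corollary 1.

| Oracle | Algorithm | Lower bound | Upper bound |
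|---|---|---|---|
| values | deterministic | $\Omega(d^2L/\ln^3L)$ | $O(d^2L\ln d)$ [13] |
| values | randomized | $\Omega(dL/\ln L)$ | $O(dL/\ln L)$ |
| values and subgradients | randomized | $\Omega(dL/\ln L)$ | $O(dL/\ln L)$ |

*Proof.* a) The last two rows follow from Propositions 5 and 6. The first upper bound is (K1), applied with accuracy $\alpha\varepsilon$. The first lower bound is Proposition 7 when $d\ge4\cdot10^5\ln\lceil d^2L\rceil$. Otherwise $d=O(\ln L)$, and it follows from Proposition 6.

b) The upper bounds follow from Proposition 1. For the lower bounds, take the hard functions in dimension $m-1$. They have the form $F(x)=\max_j(g_j^\top x+\rho_j)$, are $1/(2m)$-sharp, and satisfy $\|x^\star\|,|F^\star|\le1/2$. Define
$$a_j=\frac{(g_j,1)}{\sqrt2},\qquad c_j=-\frac{\rho_j}{\sqrt2},\qquad b=\frac{(0,1)}{\sqrt2},\qquad s_{max}=1.$$
For $\pi=(x,\zeta)$, we have $\mu(\pi)=-(F(x)+\zeta)/\sqrt2$, so one pricing call amounts to one call to $F$. Moreover,
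$$f_{LP}(\pi)=\frac{F(x)+|F(x)+\zeta|}{4\sqrt2}.$$
The numerator exceeds $F^\star$ by at least $\max\{\|x-x^\star\|/(2m),\,|\zeta+F^\star|\}$. Thus $f_{LP}$ is $1/(16m)$-sharp, with unique minimizer $(x^\star,-F^\star)\in\mathbb B$. □

For example, take $\alpha=1/(2d)$ and $L=d^{101}$ with $d$ large. The deterministic cost then exceeds the randomized one by a factor $\Omega(d/\ln^2d)$.

In the programs used for b), the sum of the variables is constant, so Algorithm LFP finds an optimal solution in one iteration [4, Section 5.1]. The lower bounds measure the work contained in that iteration.

## 6 Conclusion

Under an error bound, the super-geometric rate of linear fractional pricing can be reached from minimum reduced costs alone. As $\varepsilon\to0$, it costs $2(d+1)$ values per iteration in expectation. In the range of Corollary 1, receiving the columns improves this by at most a constant factor, while giving up randomization costs a factor $\Omega(d/\ln^2L)$.

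Three questions remain open. The leading constant for randomized algorithms that use values lies between $d+1$ and $2(d+1)$. The degree of the polynomial in (8) has not been optimized, and the precision at which randomization starts to help is unknown. Finally, we do not know whether a deterministic algorithm that receives subgradients can achieve $O(dL/\ln L)$ calls at polynomial precision.

## References

[1] S. Artstein-Avidan, A. Giannopoulos, and V.D. Milman. Asymptotic Geometric Analysis, Part I. American Mathematical Society, 2015.

[2] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. Journal of Computer and System Sciences, 74(1):97–114, 2008.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler, and M.K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. Journal of the ACM, 36(4):929–965, 1989.

[4] H. Bouarab, G. Desaulniers, and J. Desrosiers. A linear fractional pricing problem for solving linear programs. Les Cahiers du GERAD G–2015–82, 2015.

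[5] G. Braun, C. Guzmán, and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. arXiv:1407.5144.

[6] V. Charisopoulos and D. Davis. A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611.

[7] K.R. Davidson and S.J. Szarek. Local operator theory, random matrices and Banach spaces. In Handbook of the Geometry of Banach Spaces, volume 1, pages 317–366. North-Holland, 2001.

[8] A.J. Hoffman. On approximate solutions of systems of linear inequalities. Journal of Research of the National Bureau of Standards, 49(4):263–265, 1952.

[9] P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values. Preprint, 2026.

[10] G. Kornowski and O. Shamir. On the complexity of finding small subgradients in nonsmooth optimization. arXiv:2209.10346.

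[11] Y.T. Lee, A. Sidford, and S.S. Vempala. Efficient convex optimization with membership oracles. In Conference on Learning Theory, 2018.

[12] A.S. Nemirovski and D.B. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.

[13] V.Yu. Protasov. Algorithms for approximate calculation of the minimum of a convex function from its values. Mathematical Notes, 59(1):69–74, 1996.

[14] O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. Journal of Machine Learning Research, 18(52):1–11, 2017.

[15] A.L. Wang. Optimal subgradient methods for Lipschitz convex optimization with error bounds. arXiv:2512.13863.

[16] J. Wang, H. Chen, and Y. Xia. Minimax-optimal root finding for monotone concave functions. arXiv:2612.46638.

[17] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In Advances in Neural Information Processing Systems 29, 2016.
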